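# On the Cost of a Dual Bound: Randomized Semidefinite Programming Needs Nearly √n Balanced, Finite-Precision Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the number of scaled projections needed to improve a poor lower bound. We construct semidefinite programs of order 2n with a perfectly centered start, initial bound zero, and optimal value at least 1.8n. On these programs every randomized algorithm needs Ω(√n/(κp ln n)) projections to find a dual solution of value 0.2n. We assume that the algorithm sees the constraints only through the projections, and that each projection is accurate to p ≥ ln n bits. Each scaling must have condition number at most κ once a fixed small fraction of its eigenvalues is discarded. Monotonicity and potential reduction together keep κ bounded. For bounded κ and p of order ln n, the result matches the classical O(√n) estimate to within a factor of ln² n.

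## 1. INTRODUCTION

A persistent feature of interior algorithms is that their proofs allow about √n iterations for each halving of the duality gap, while practice calls for a handful. The scaled potential algorithm of Ye (1991) is typical [see also Freund (1991)]. It rescales the variables, projects onto the nullspace of the rescaled constraints, and obtains either a primal step or a new dual solution. The method and its complexity extend to semidefinite programming; see Nesterov and Nemirovskii (1994) and Alizadeh (1995).

Anstreicher (1991) showed that Ye's algorithm can be made monotone in the objective, and that monotonicity extracts a stronger dual solution from the same scaling. His purpose was to replace a poor lower bound within a few iterations. This raises the question of how much can be extracted from a few projections by any device at all. Such a device might choose other scalings, project other vectors, remember all earlier answers, and randomize.

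The classical negative results do not answer this question. Those of Todd and Ye (1996), Bertsimas and Luo (1997), Deza, Nematollahi, and Terlaky (2008), and Allamigeon, Gaubert, and Vandame (2022) concern prescribed directions, or iterates confined to a neighborhood of a central path. Lower bounds for matrix-vector algorithms, such as those of Braverman et al. (2020) and Diakonikolas and Kornowski (2026), do not grant the algorithm the solution of a rescaled linear system.

Nor can unusual scalings or randomization be dismissed. Lee and Sidford (2019) use both to replace n by the rank of the constraints; see Song and Zhang (2026) for a matrix version. Jiang, Kyng, and Zöcklein (2026) reduce the gap of a linear program by a constant factor with a single scaling, using a randomized method that has the entire projection matrix at its disposal.

Our aim is to show that for semidefinite programming the square root is unavoidable, up to logarithms, for all randomized algorithms using balanced projections of logarithmic precision. We know of no published result of this kind. "Balanced" is defined in Section 2, where we show that monotone potential reduction implies it. The theorem rests on no complexity hypothesis and places no limit on memory or other computation. It does not cover linear programming, exact projections, or arbitrary scalings, and it requires a bound to be certified by a dual solution.

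The proof uses a chain that must be discovered one link at a time, in the tradition of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). An arbitrary rotation would hide such a chain but destroy the cone, so we hide the links in random matrices of rank one. The use of likelihood ratios to control overlap with a planted direction follows Simchowitz, El Alaoui, and Recht (2018).

## 2. SCALED PROJECTION ALGORITHMS

Let 𝕊 be the space of symmetric n × n matrices, with the trace inner product and its norm ‖·‖. We regard 𝕊 × 𝕊 as the block diagonal matrices of order 2n, with identity e. If W ⊂ 𝕊 × 𝕊 is the nullspace of the constraints, a perfectly centered primal-dual pair can be written

SP: min tr x : x ∈ e + W, x ⪰ 0;

SD: max 2n − tr s : s ∈ e + W^⊥, s ⪰ 0.

Let z* be the optimal value. The start x = s = e has objective value 2n and gives the bound 0. For feasible points the gap is ⟨x,s⟩ = tr x + tr s − 2n.

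A *scaling* is any positive definite self-adjoint operator D on 𝕊 × 𝕊. It is *κ-balanced* if, after at most a fraction 1/5000 of its eigenvalues are discarded, the rest lie within a factor κ of one another. The discarded eigenvalues are unrestricted.

In a *p-bit projection* the algorithm submits a scaling D and a vector v. It receives the orthogonal projection of v onto DW, plus independent Gaussian noise of standard deviation 2^(−p)‖v‖ in each orthonormal coordinate. The algorithm learns about W in no other way. Random errors are a concession to the algorithm, since they are easier to tolerate than adversarial errors of comparable norm.

The scaled potential algorithm, at a point x, uses the scaling

Dy = x^(−1/2) y x^(−1/2). (2.1)

It projects e and the scaled objective, and combines the results so as to reduce

G(x,s) = q ln⟨x,s⟩ − ln det x − ln det s,

where we take 2n < q ≤ 4n. In the monotone version neither tr x nor tr s increases. These properties alone make the scalings balanced until the gap has been halved, however the steps are chosen.

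**PROPOSITION 2.1.** *If tr x ≤ Kn and ln det x ≥ −Kn, then (2.1) is κ-balanced, with κ depending only on K. One may take K = 3 whenever tr x ≤ 2n, tr s ≤ 2n, ⟨x,s⟩ ≥ n, and G(x,s) ≤ G(e,e).*

*Proof.* The eigenvalues λ_i of x satisfy Σ|ln λ_i| ≤ 2 tr x − ln det x ≤ 3Kn. The eigenvalues of D are (λ_iλ_j)^(−1/2), for i ≤ j in the same block, so the mean absolute value of their logarithms is at most 3K/2. Markov's inequality gives the first assertion. For the second, tr s ≤ 2n gives ln det s ≤ 0, and hence −ln det x ≤ q ln 2 ≤ 3n. ∎

The same argument applies to dual scaling, with s⁻¹ in place of x in (2.1). Our main result is the following.

**THEOREM 2.2.** *There is an absolute constant c > 0 and, for each sufficiently large n, a random subspace W with the following property. Let κ ≥ 1 and p ≥ ln n. Suppose that a randomized algorithm makes at most*

*c√n / (κp ln n)*

*p-bit projections, all with κ-balanced scalings, and outputs s. Then with probability at least 1 − 1/n both of the following hold:*

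*(i) z\* ≥ 1.8n;*

*(ii) if s ⪰ 0 and s is within distance 1 of e + W^⊥, then 2n − tr s < 0.2n.*

Thus the start is nearly optimal, but the algorithm cannot certify this, and cannot reduce the gap by even one fifth. The proof occupies Sections 3–5. First we check that O(√n) projections suffice in the same model, using the primal Newton method of Roos and Vial (1992).

**PROPOSITION 2.3.** *For suitable κ = O(1) and p = O(ln n), and every W, O(√n) κ-balanced p-bit projections suffice to find, with probability at least 1 − 1/n, a point s ⪰ 0 within distance 1 of e + W^⊥ such that 2n − tr s ≥ z\* − n.*

*Proof.* Take n large. Given x ≻ 0 and μ > 0, let D be as in (2.1), and let d be the projection of x/μ − e onto DW. Then s = μD(e + d) minimizes ‖D⁻¹s/μ − e‖ over e + W^⊥, and the minimum is ‖d‖.

Start with x = e and μ = 1. Suppose that ‖d‖ ≤ 1/2 and that the answer d̃ satisfies ‖d̃ − d‖ ≤ n⁻⁵. Put x⁺ = D⁻¹(e − d̃). The matrix x⁺s/μ is similar to (e − d̃)(e + d), which is within 0.3 of e. Dividing μ by 1 + 0.1/√(2n) therefore preserves ‖d‖ ≤ 1/2. We stop when μ ≤ 1/4, after O(√n) steps.

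As long as x is within n⁻² of e + W, we have |⟨x − e, s − e⟩| ≤ n⁻²‖s − e‖, which gives tr x + tr s ≤ 6n. Each step then adds at most 6n⁻⁴ to the infeasibility, so the condition persists. The submitted vectors have norm O(n), so p = O(ln n) gives the required accuracy. Also ln det x = ln det(μ(e + d)) − ln det s ≥ −O(n), so the scalings are balanced.

At the end ⟨x,s⟩ ≤ 0.6n. Projecting x onto e + W and mixing in a multiple n⁻² of e shows that z* ≤ tr x + o(1). Hence 2n − tr s ≥ z* − 0.6n − o(1). The output μD(e + d̃) is positive definite, and is within O(n⁻⁴) of s because μx⁻¹ ⪯ 2s. ∎

## 3. A HIDDEN CHAIN

Below θ is a sufficiently small absolute constant, C and c are positive constants independent of θ, and n is large. Put

τ = θ/√n, T = ⌊θ²√n / ln n⌋.

Let 𝕊₀ be the matrices in 𝕊 of trace zero, and N = dim 𝕊₀, so that n²/2 ≤ N ≤ n². We write P_L for the orthogonal projection onto a subspace L.

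We use the following standard facts [see Vershynin (2018)]. Let b be uniform on the unit sphere of ℝ^m.

- If ‖y‖ ≤ 1, then E exp(λ⟨b,y⟩) ≤ exp(λ²/2m).
- A 1-Lipschitz function of b exceeds its mean by r with probability at most 2exp(−cmr²).
- The sphere has a 1/4-net of size at most 9^m. An operator norm is at most twice the largest absolute value of the bilinear form on such nets, or of the quadratic form if the operator is symmetric.
- A quadratic form of Frobenius norm at most 2 in a standard Gaussian vector exceeds its mean by r ≥ 1 with probability at most 2exp(−cr).

For a unit vector u ∈ ℝⁿ let

σ(u) = (uuᵀ − I/n)/√(1 − 1/n),

a unit vector of 𝕊₀. Choose u_1, …, u_2T independently and uniformly. Choose each h_i uniformly from the cap of unit vectors of 𝕊₀ within n⁻² of σ(u_i). Let a_1, …, a_2T be obtained from h_1, …, h_2T by Gram–Schmidt, and put

α_0 = I/√n, α_k = (a_(2k−1) + a_2k)/√2, β_k = (a_(2k−1) − a_2k)/√2 (1 ≤ k ≤ T).

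Let Z be the span of these 2T + 1 vectors, and Π the projection of 𝕊 onto Z^⊥. Primes denote an independent copy of this construction, used for the second block. We call the blocks *left* and *right*.

Define an orthogonal map Q of 𝕊 by

Qα_k = β′_(k+1), Qβ_(k+1) = α′_k (0 ≤ k < T), Qα_T = −α′_T, (3.1)

and by a uniformly random isometry from Z^⊥ to Z′^⊥. Our subspace is

W = {(Y, QY) : Y ∈ 𝕊}.

The reflection H(Y,Y′) = (QᵀY′, QY) equals +1 on W and −1 on W^⊥.

Except with probability 2n⁻⁴, we have (u_iᵀu_j)² ≤ 10 ln n/n for all i ≠ j, in both blocks. We then call the instance *regular*. In a regular instance the Gram matrix I + Δ of the h_i satisfies |Δ_ij| ≤ 11 ln n/n and ‖Δ‖ ≤ 22θ²/√n.

Write h_j = Σ_i R_ij a_i, where R = I + E is upper triangular. Then E + Eᵀ + EᵀE = Δ, and ‖E + Eᵀ‖ ≥ √2‖E‖. Continuity along tΔ, 0 ≤ t ≤ 1, gives ‖E‖ ≤ ‖Δ‖. Terms of second order in E thus have entries O(1/n), and so

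every entry of R − I and of R⁻¹ − I is O(ln n/n). (3.2)

In particular the absolute row and column sums of these two matrices are o(1).

Let f_j be the normalized component of h_j orthogonal to all the other h_i. It is proportional to Σ_i (R⁻¹)_ji a_i. Put

Z_k = span{a_j : j > 2k} = span{f_j : j > 2k}.

By (3.2), each vector of either basis is a combination of the other basis with absolute coefficient sum 1 + o(1). Together with (3.1) this gives, for k ≥ 1:

(3.3) If j > 2k, then Qᵀf′_j is a combination of the f_i, i > 2k − 2, with absolute coefficient sum at most 3. The same holds with the blocks exchanged.

The purpose of the chain is to carry any reduction of the trace to its far end.

**PROPOSITION 3.1.** *In a regular instance z\* ≥ 1.8n. If s = (Y,Y′) ⪰ 0 is within distance 1 of e + W^⊥, and tr s ≤ 1.8n, then*

⟨α_T,Y⟩ + ⟨α′_T,Y′⟩ ≥ 0.1√n. (3.4)

*Proof.* Let Y ⪰ 0. Then ⟨h_i,Y⟩ = u_iᵀYu_i/√(1 − 1/n) + O(tr Y/n), and the first term is nonnegative. Regularity gives ‖Σu_iu_iᵀ‖_op = 1 + o(1), so Σ|⟨h_i,Y⟩| ≤ 3 tr Y. By (3.2),

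⟨a_j,Y⟩ ≥ −C(ln n/n) tr Y. (3.5)

Now let y ⪰ 0 have tr y ≤ 1.8n and lie within distance 1 of e + W or of e + W^⊥. Put

φ_k = ⟨(α_k,α′_k), y − e⟩, ψ_k = ⟨(β_k,β′_k), y − e⟩.

Then |φ_0| ≥ 0.2√n. Since H maps (α_k,α′_k) to (β_(k+1),β′_(k+1)), near feasibility gives |ψ_(k+1)| ≥ |φ_k| − 3. For k ≥ 1, applying (3.5) to φ_k ± ψ_k gives φ_k ≥ |ψ_k| − C ln n. Consequently

φ_T ≥ 0.2√n − CT ln n ≥ 0.1√n.

This proves (3.4). Finally (α_T,α′_T) ∈ W^⊥, so φ_T = 0 for every primal feasible y. No such y can therefore have trace at most 1.8n. ∎

## 4. UNSCALED PROJECTIONS

In this section the algorithm has exact access to Q. A *left query* submits Y and receives QY, and a *right query* submits Y′ and receives QᵀY′. A product with H consists of one of each. We will show that each query advances only two links along the chain.

The answers do carry information about distant links. In effect they tilt the law of each u_j by the exponential of a quadratic form. Our first result says that such a tilt gives little help in directions orthogonal to that form. The comparison with a normalized Gaussian is the one used for simulation by Kent, Ganeiber, and Mardia (2018).

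**PROPOSITION 4.1.** *Let M, B ∈ 𝕊₀, with ‖M‖_op ≤ 25θn, ‖B‖ = 1, and ⟨M,B⟩ = 0. If the unit vector u has density proportional to exp(uᵀMu), then*

Pr(uᵀBu ≥ τ/2) ≤ C exp(−cθ√n).

*Proof.* Let K = 2(M − mI)/n. By the intermediate value theorem we can choose |m| ≤ 25θn so that tr K(I − K)⁻¹ = 0. Then ‖K‖_op ≤ 100θ ≤ 1/2.

Let g be centered Gaussian with covariance (I − K)⁻¹. The direction u = g/‖g‖ has density proportional to (1 − ξ)^(−n/2), where ξ = uᵀKu. The law in the statement results from reweighting this one by [e^ξ(1 − ξ)]^(n/2), which lies between exp(−nξ²/2) and 1.

Now gᵀKg has mean zero and variance at most 2n, and ‖g‖² ≥ n/2 except with probability exp(−cn). Thus |ξ| ≤ 6/√n with probability at least 1/2, and the mean weight is at least a constant. It therefore suffices to bound Pr(gᵀBg ≥ θ√n/4). Since B is orthogonal to I and K,

E gᵀBg = ⟨B, K²(I − K)⁻¹⟩ ≤ 2(100θ)²√n ≤ θ√n/8.

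The tail bound for quadratic forms completes the proof. ∎

Fix j and write h = h_j. Condition on all the other h_i, on all the h′_i, and on the algorithm's random choices, and allow the algorithm to know these. Let V be the orthogonal complement of {h_i : i ≠ j} in 𝕊₀. Then f_j = P_V h/‖P_V h‖, and V is spanned by f_j and Z^⊥.

We record the information about h by an orthonormal sequence b_1, b_2, … in 𝕊₀, with coordinates ζ_ℓ = ⟨h,b_ℓ⟩. There are three kinds of vectors.

- The first 2T − 1 are *initial*, and form a fixed basis of span{h_i : i ≠ j}. Their coordinates determine R. Hence they determine Qf_j and the action of Q on the complement of V in 𝕊.
- A left query Y adds a *chosen* vector b_ℓ, the normalized component of Y orthogonal to I and to the earlier b's. The answer amounts to Qb_ℓ.
- A right query Y′ adds a *returned* vector b_ℓ. Here Qb_ℓ is the normalized component of Y′ orthogonal to QI and to the earlier Qb's. The answer amounts to b_ℓ.

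A query whose new component is zero adds nothing. For chosen and returned vectors ζ_ℓ = ‖P_V h‖⟨Qf_j, Qb_ℓ⟩. In particular a returned coordinate is known before the answer arrives.

The b_ℓ, Qb_ℓ, and ζ_ℓ form the *transcript* of h_j. Call it *quiet* if the sums of ζ_ℓ² over the initial, chosen, and returned vectors are at most τ², τ², and 18τ² respectively. The transcript of h′_j is defined with left and right exchanged.

**PROPOSITION 4.2.** *For an algorithm making at most 3T queries, each of the following has probability at most exp(−cθ√n).*

*(a) Some left query turns a quiet transcript of h_j into one that is not quiet.*

*(b) The algorithm ends with a quiet transcript and names a subspace L ⊂ 𝕊, with dim L ≤ N/1000, for which ‖P_L h_j‖ > 1/3.*

*Proof.* Halt as soon as the transcript is not quiet. Its length k is at most 5T. We compare its true law Pr with two others.

Let Pr₀ be the law obtained when h is uniform on the unit sphere of 𝕊₀, the rest of the construction being unchanged. Given the initial coordinates, f_j is then uniform in V, so Q is a uniformly random isometry from V onto the known space QV. Given any transcript, it remains uniformly random between the unexplored parts of these spaces.

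It follows that under Pr₀ each returned vector is uniform on the unit sphere orthogonal to its predecessors, and h is uniform subject to its known coordinates. Each initial or chosen coordinate has conditional density

π_ℓ(ζ) = (c_ℓ/r_ℓ)(1 − ζ²/r_ℓ²)^((N−ℓ−2)/2), r_ℓ² = 1 − Σ_(i<ℓ) ζ_i²,

where c_ℓ ≥ 1. We define π_ℓ by the same formula for returned indices. Averaging the density of h over the points with the given coordinates yields

dPr/dPr₀ = ρ(ζ) / ∏_(ℓ≤k) π_ℓ(ζ_ℓ).

Here ρ is the true density of the k coordinates of h, computed with b_1, …, b_k held fixed.

To bound ρ, fix u and put ε = n⁻² and r² = 1 − ‖ζ‖². Let ω_m be the area of the unit sphere of dimension m. The density given u is the area of the section of the cap at ζ, divided by r times the area of the cap. The section lies on the boundary of an intersection of two balls, of radii r and at most ε, so its area is at most ω_(N−k−1) r ε^(N−k−2). The cap has area at least ω_(N−2) ε^(N−1)/2N. Since ω_(m−1)/ω_m ≤ √N for m ≤ N, we obtain

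ρ(ζ) ≤ n^(CT) Pr_u(‖ζ − ζ(u)‖ ≤ n⁻²).

In this formula u is a fresh uniform unit vector and ζ(u)_ℓ = ⟨σ(u),b_ℓ⟩.

Let Pr₁ be obtained from Pr₀ by drawing each initial or chosen coordinate uniformly from (−r_ℓ,r_ℓ), with all other conditional laws unchanged. This replaces the corresponding factors 1/π_ℓ by at most 2. With sums over returned indices, put

Λ = N Σ ζ_ℓ², M = N Σ ζ_ℓ b_ℓ.

In events (a) and (b) the transcript is quiet after every returned vector. Hence Λ ≤ 18θ²n, and each returned index has 1/π_ℓ(ζ_ℓ) ≤ exp((1 + 1/n)Nζ_ℓ²/2). On these events,

dPr/dPr₁ ≤ n^(CT) e^(Λ/2) Pr_u(‖ζ − ζ(u)‖ ≤ n⁻²), (4.1)

and the factor n^(CT) e^(Λ/2) is at most exp(10θ²n).

For (b), repeat this calculation with h restricted to ‖P_L h‖ > 1/3. Only those u with ‖P_L σ(u)‖ ≥ 0.3 contribute. By rotational invariance σ(u) is isotropic in 𝕊₀, so E‖P_L σ(u)‖² ≤ 1/1000. Since σ is 2-Lipschitz, these u have probability at most 2exp(−cn). For small θ this outweighs exp(10θ²n), which proves (b).

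For (a) it suffices to consider a fixed query, and then sum over queries. Under Pr₁ each returned vector is still uniform, and its coordinate is determined beforehand. Thus for fixed ‖Y‖ ≤ 1 and real λ, successive conditioning gives

E₁ exp(λ⟨M,Y⟩ − λ²(1 + 1/n)Λ/2) ≤ 1. (4.2)

Take Y = ±vvᵀ, with v in a 1/4-net. Then (4.2) gives

Pr₁(‖M‖_op > 24θn, Λ ≤ 18θ²n) ≤ 2·9ⁿ exp(−3.6n).

By (4.1), the part of (a) on which ‖M‖_op > 24θn has true probability at most e⁻ⁿ.

On the remaining part, let B be the unit vector in the direction of Σζ_ℓ b_ℓ, summed over chosen indices. It is orthogonal to M, and that sum has norm greater than τ. If ‖ζ − ζ(u)‖ ≤ n⁻², then ⟨M,σ(u)⟩ ≥ Λ − 1 and uᵀBu ≥ τ/2. Applying Proposition 4.1 to M/√(1 − 1/n), we find from (4.1) that

dPr/dPr₁ ≤ n^(CT) E_u[exp(⟨M,σ(u)⟩ − Λ/2); uᵀBu ≥ τ/2]

≤ n^(CT) exp(−cθ√n) E_u exp(⟨M,σ(u)⟩ − Λ/2).

By (4.2), the last expectation has Pr₁-integral at most e over the event Λ ≤ n. The probability in question is therefore at most exp(Cθ²√n − cθ√n), and (a) follows for small θ. ∎

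We now consider all the links together. Let U_t be the span of the left queries and of the answers to right queries, among the first t queries, and let U′_t = QU_t. The algorithm knows Q on U_t. For use in Section 5 we also disclose the early links.

**PROPOSITION 4.3.** *Suppose that an algorithm makes at most T/2 − 1 queries, and that after query t (including t = 0) it is told h_i and h′_i for i ≤ 4t + 2. With probability at least 1 − n⁻³ the instance is regular and, for every t and every j > 4t, the transcripts of h_j and h′_j are quiet after query t. In that event*

|⟨a_j,Y⟩| ≤ 7τ‖ΠY‖ for all Y ∈ U_t and j > 4t, (4.3)

*and likewise on the right.*

*Proof.* Apply Proposition 4.2(a) to each h_j and h′_j, stopping the algorithm just before that vector is disclosed. Assume that none of these events occurs, and that the instance is regular.

For w ∈ Z put

Γ_t(w) = sup{⟨w,Y⟩² : Y ∈ U_t, ‖ΠY‖ ≤ 1}.

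Then Γ′_t(Qw) = Γ_t(w). On the subspace where it is finite, Γ_t is a quadratic form, and it is nondecreasing in t. Let F_t be the sum of its increments at the left queries among the first t. This is a positive semidefinite form on the same subspace.

The chosen and returned vectors in the transcript of h_j span P_V U_t. Since ‖P_V Y‖² = ‖ΠY‖² + ⟨f_j,Y⟩², the sum of their squared coordinates is

‖P_V h_j‖² Γ_t(f_j)/(1 + Γ_t(f_j)).

Hence each new ζ_ℓ² is at most the corresponding increment of Γ_t(f_j). While the transcript is quiet, that increment is finite and at most 2ζ_ℓ².

We use induction on t. For t = 0, regularity makes the initial sum O(T ln² n/n²), which is at most τ². For the inductive step suppose, by symmetry, that query t is a left query. For j > 4t − 2 the vector h_j has not been disclosed, so its transcript remains quiet. Thus Γ_t is finite on Z_(2t−1), and F_t(f_j) ≤ 2τ² for these j.

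For j > 4t, the chosen sum of h′_j is unchanged. Its returned sum is at most F_t(Qᵀf′_j). By (3.3) and the triangle inequality for √F_t, this is at most 9·2τ². The induction is complete.

Finally, quietness gives Γ_t(f_j) ≤ 38τ² for j > 4t. Expressing a_j in these f's gives (4.3). ∎

## 5. BALANCED SCALINGS

It remains to simulate a balanced projection by a few products with H. A scaling can be badly conditioned on the links already found, but there the algorithm knows H and can eliminate exactly. Elsewhere, we show that the exceptional eigenspaces of the scaling cannot come close to containing both a vector and its reflection.

Fix a time t in the setting of Proposition 4.3, and put

K_t = span{α_0, …, α_2t, β_1, …, β_(2t+1)}, 𝒰 = (U_t + K_t) × (U′_t + K′_t).

By (3.1), H𝒰 = 𝒰. The algorithm knows 𝒰 and the action of H on it.

**PROPOSITION 5.1.** *Suppose that at time t the algorithm names a subspace 𝒳 ⊂ 𝕊 × 𝕊 of dimension at most N/2000. With probability at least 1 − 2n⁻³, every y ⊥ 𝒰 satisfies*

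max{dist(y, 𝒳 + 𝒰), dist(Hy, 𝒳 + 𝒰)} ≥ ‖y‖/30. (5.1)

*Proof.* Assume the conclusion of Proposition 4.3. Let L be spanned by the left components of 𝒳, by U_t, and by I, h_1, …, h_(4t+2). Define L′ similarly. These subspaces have dimension at most N/1000, and 𝒳 + 𝒰 ⊂ L × L′.

We first show that

‖P_L w‖ ≤ ‖w‖/2 for w ∈ Z_(2t+1), (5.2)

and likewise on the right. For j > 4t + 2, Proposition 4.2(b) gives ‖P_L h_j‖ ≤ 1/3. Now continue the algorithm with the left queries P_L h_i, i ≠ j. This is allowed in Proposition 4.2, where the other h_i are known, and by part (a) the transcript of h_j stays quiet. Each P_L h_i then lies in the span of I and the b_ℓ, so

Σ_(i≠j) ⟨h_j, P_L h_i⟩² ≤ ‖I + Δ‖_op · 20τ².

The off-diagonal part of the Gram matrix of the P_L h_j, j > 4t + 2, thus has squared norm O(Tτ²) = o(1). That matrix has operator norm at most 1/9 + o(1), and (5.2) follows from (3.2).

Next condition on all the h_i and h′_i and on the history to time t. Then Q is a uniformly random isometry from the orthogonal complement of ΠU_t in Z^⊥ to its counterpart on the right. Let L_1 and L′_1 be the projections of L and L′ onto these complements. The net bound gives

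‖P_(L′_1) Q P_(L_1)‖_op ≤ 1/2, (5.3)

except with probability 2·9^(N/500) exp(−N/40). The exceptions to (5.2) and (5.3) together have probability less than n⁻³.

Let y ⊥ 𝒰, and let δ be the larger of the distances of y and Hy from L × L′. Write y = w + y_0 + y_1, where w ∈ Z × Z′, y_0 ∈ ΠU_t × Π′U′_t, and y_1 is orthogonal to both spaces. The reflection H preserves this decomposition.

Both y_1 and Hy_1 are within δ of L_1 × L′_1. By (5.3), ‖y_1‖ ≤ 2δ + ‖y_1‖/2, so ‖y_1‖ ≤ 4δ.

Choose x ∈ U_t × U′_t whose component orthogonal to Z × Z′ is y_0. Then 0 = ⟨y,x⟩ = ‖y_0‖² + ⟨w,x⟩. Since w ⊥ K_t × K′_t, we have w ∈ Z_2t × Z′_2t. By (4.3),

‖y_0‖ ≤ 7τ√(2T)‖w‖ = o(1)‖w‖.

Finally let P project onto Z_(2t+1) × Z′_(2t+1). The rest of Z × Z′ lies in L × L′, so (5.2) shows that ‖Pw‖ and ‖PHw‖ are each at most 2(δ + ‖y_0‖ + ‖y_1‖). The vector w − Pw is a combination of (α_(2t+1),0) and (0,α′_(2t+1)), which H maps into the range of P. Hence

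‖w‖ ≤ ‖Pw‖ + ‖PHw‖ ≤ 20δ + o(1)‖w‖,

and (5.1) follows. ∎

The simulation uses the familiar description of a primal-dual pair by its difference and a reflection, as in Jiang, Kyng, and Zöcklein (2026).

**PROPOSITION 5.2.** *Let D be κ-balanced, and let 𝒳 be spanned by its discarded eigenvectors. If (5.1) holds, then for 0 < η ≤ 1/2 the projection of v onto DW can be computed to within η‖v‖ using O(κ ln(κ/η)) products with H.*

*Proof.* Multiply D by a scalar so that the retained eigenvalues lie in [κ^(−1/2), κ^(1/2)]. Put

Σ = (D⁻¹ − D)(D + D⁻¹)⁻¹, Θ = 2(D + D⁻¹)⁻¹.

Then Σ² + Θ² = I, ‖Σ‖_op < 1, and Θ ⪰ κ^(−1/2)I on 𝒳^⊥. Write v = Dx + D⁻¹s with x ∈ W and s ∈ W^⊥, so that Dx is the required projection. For g = x − s we have Hg = x + s, and substitution gives

(H − Σ)g = Θv, Dx = (Θg + (I − Σ)v)/2. (5.4)

We eliminate the part of g in 𝒰. Let P₀ project onto 𝒰, and P₁ = I − P₀. The compression of H − Σ to 𝒰 is known, and is invertible because ‖Σ‖_op < 1. For y ⊥ 𝒰, define Jy by P₁Jy = y and P₀(H − Σ)Jy = 0, and put Sy = P₁ΣJy. Neither J nor S requires a query. Since ‖P₀ΣJy‖ = ‖P₀Jy‖,

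‖y‖² − ‖Sy‖² = ‖ΘJy‖². (5.5)

In particular S and ΘJ have operator norm at most 1.

Let g⁰ ∈ 𝒰 solve Hg⁰ = P₀(Σg⁰ + Θv), and put v⁰ = P₁(Σg⁰ + Θv). Then

‖g⁰‖² + ‖v⁰‖² = ‖Σg⁰ + Θv‖² ≤ ‖g⁰‖² + ‖v‖²,

so ‖v⁰‖ ≤ ‖v‖. The solution of (5.4) is g = g⁰ + Jy, where

(H − S)y = v⁰. (5.6)

An error in y causes no larger an error in Dx.

To bound the condition number of (5.6), let ‖y‖ = 1 and ε = ‖(H − S)y‖. By (5.5), ‖ΘJy‖² ≤ 2ε. Thus Jy and ΣJy are within √(2κε) of 𝒳. It follows that y and Hy are within √(2κε) + ε of 𝒳 + 𝒰, and (5.1) gives ε ≥ c/κ.

The singular values of H − S on 𝒰^⊥ therefore lie in [c/κ, 2]. Chebyshev iteration on the normal equations of (5.6) attains the required accuracy in O(κ ln(κ/η)) steps. ∎

*Proof of Theorem 2.2.* We may assume κ ≤ √n, since otherwise no projections are allowed and κ plays no role. Simulate the given algorithm in the setting of Proposition 4.3. For each projection, run the fixed number of steps prescribed by Proposition 5.2 with η = 2^(−p)n⁻², and then add the Gaussian noise. This takes O(κp) queries. At the end submit the two blocks of the output s = (Y,Y′) as queries. If the constant in the theorem is small enough, there are at most T/2 − 1 queries in all.

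Whenever (5.1) holds, the simulated and true answers are Gaussians whose means differ by at most n⁻² standard deviations. They can be coupled to agree except with probability n⁻². There are fewer than √n projections. By Propositions 4.3 and 5.1, with probability at least 1 − 1/n the two runs agree, the instance is regular, and (4.3) holds at the end.

Proposition 3.1 now gives (i). If (ii) failed, then s ⪰ 0 and tr s ≤ 1.8n would give ‖Y‖ + ‖Y′‖ ≤ 2n. Applying (4.3) with j = 2T − 1 and j = 2T, we would have

⟨α_T,Y⟩ + ⟨α′_T,Y′⟩ ≤ 10τ·2n = 20θ√n.

For small θ this contradicts (3.4). ∎

Note that the proof also allows the algorithm to know the right-hand side QI − I, and to form exact products with the constraint map (Y,Y′) ↦ QY − Y′ and its adjoint at unit cost. The matrix cone is essential in Proposition 4.2, where each link is hidden among a continuum of rank-one matrices with n − 1 degrees of freedom. The orthant has only n extreme rays, and the argument does not give the corresponding theorem for linear programming.

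## REFERENCES

Alizadeh, F. 1995. Interior point methods in semidefinite programming with applications to combinatorial optimization, *SIAM J. Optim.* 5:13–51.

Allamigeon, X., Gaubert, S., and Vandame, N. 2022. No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.

Anstreicher, K. M. 1991. On monotonicity in the scaled potential algorithm for linear programming, *Linear Algebra Appl.* 152:223–232.

Bertsimas, D. and Luo, X. 1997. On the worst case complexity of potential reduction algorithms for linear programming, *Math. Programming* 77:321–333.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. 2020. The gradient complexity of linear regression, *Proc. COLT*.

Deza, A., Nematollahi, E., and Terlaky, T. 2008. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Programming* 113:1–14.

Diakonikolas, J. and Kornowski, G. 2026. Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

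Freund, R. M. 1991. Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function, *Math. Programming* 51:203–222.

Jiang, S., Kyng, R., and Zöcklein, G. 2026. Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.

Kent, J. T., Ganeiber, A. M., and Mardia, K. V. 2018. A new unified approach for the simulation of a wide class of directional distributions, *J. Comput. Graph. Statist.* 27:291–301.

Lee, Y. T. and Sidford, A. 2019. Solving linear programs with sqrt(rank) linear system solves, arXiv:1910.08033.

Nemirovski, A. and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*, Wiley.

Nesterov, Y. and Nemirovskii, A. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM.

Roos, C. and Vial, J.-P. 1992. A polynomial method of approximate centers for linear programming, *Math. Programming* 54:295–305.

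Simchowitz, M., El Alaoui, A., and Recht, B. 2018. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*.

Song, Z. and Zhang, R. 2026. A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757.

Todd, M. J. and Ye, Y. 1996. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* 62:233–252.

Vershynin, R. 2018. *High-Dimensional Probability*, Cambridge University Press.

Woodworth, B. and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives, *Proc. NIPS*.

Ye, Y. 1991. An O(n³L) potential reduction algorithm for linear programming, *Math. Programming* 50:239–258.
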